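# A SHORT PROOF OF CONSISTENCY FOR MEDIAN CROSS-VALIDATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zheng and Yang (1998) obtained strong consistency, uniformly over the design points, for the nearest neighbor median estimate tuned by median cross-validation (MCV). We give a short, self-contained proof in their setting: a fixed design on $[0,1]$ without large gaps, a Hölder regression function, and i.i.d. errors whose density is positive, continuous, symmetric and unimodal and obeys a local slope condition. The proof rests on one coin-tossing inequality. If the largest candidate number of neighbors $\mu_n$ tends to infinity and is $o(n/\ln n)$, we show that consistency holds exactly when $\mu_n/\ln n\to\infty$. The original statement omits this growth condition, and the original proof uses a stronger, polynomial one.

*Key words and phrases:* Binomial tails, median cross-validation, nearest neighbor median estimates, uniform strong consistency.

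## 1. Introduction

Suppose that we observe

$$Y_i=g(x_i)+e_i,\qquad 1\le i\le n, \tag{1.1}$$

where $g$ is unknown, the points $x_i\in[0,1]$ are fixed, and the errors are i.i.d. Let $i(j)$ be the index of the $j$th nearest neighbor of $x_i$ among $x_1,\dots,x_n$, with $i(1)=i$, and call $W_{i,h}=\{i(1),\dots,i(h)\}$ a window. Ties are broken by a fixed rule under which every window occupies consecutive positions in the sorted design. This is automatic for distinct design points and can always be arranged for repeated ones. The nearest neighbor median estimate and its delete-one version are

$$\tilde g_{n,h}(x_i)=\operatorname{med}(Y_j:j\in W_{i,h}),\qquad \tilde g_{n,h,-1}(x_i)=\operatorname{med}(Y_j:j\in W_{i,h}\setminus\{i\}). \tag{1.2}$$

MCV takes $h_n^*$ to be any minimizer over $H_n=\{2,\dots,\mu_n\}$ of

$$\operatorname{cv}(h)=\operatorname{med}\big(|Y_i-\tilde g_{n,h,-1}(x_i)|:1\le i\le n\big). \tag{1.3}$$

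For least squares cross-validation of nearest neighbor estimates, Li (1984) established consistency, and Azadkia (2019) gave finite sample bounds for sub-Gaussian errors. Yang and Zheng (1992) treated the $L_1$ criterion for errors with a finite mean, and Leung (2005) studied robust criteria for kernel smoothers. For the criterion (1.3), Yang and Zheng (1997) report bounds on $h_n^*$ and weak consistency. Zheng and Yang (1998), called ZY below, obtained an almost sure lower bound on $h_n^*$ and deduced uniform strong consistency with no moment assumption. We know of no other proof of the latter result. The purpose of this paper is to give a simpler one.

Section 2 explains the idea and its relation to earlier arguments. Section 3 states the theorems, and the Appendix proves them.

## 2. Motivations and Comparisons

The bias of $\tilde g_{n,h}$ is small for every $h\in H_n$, and the noise is uniformly small once $h$ is much larger than $\ln n$. The whole difficulty is to show that MCV does not select a small $h$.

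ZY do this by locating $\operatorname{cv}(h)$ relative to the median $m$ of $|e_1|$, which takes two separate analyses. For small $h$, the central limit theorem for medians and Hoeffding's inequality show that $\operatorname{cv}(h)$ lies well above $m$. They then construct a large $\bar h_n$ for which $\operatorname{cv}(\bar h_n)$ is at most slightly above $m$. That step uses an exponential inequality for medians of non-identically distributed variables, an almost sure rate for sample quantiles, and an optimization of bias against noise.

To reject a small $h$, however, it is enough to find a better candidate. For least squares this would be easy: when $g$ is constant, a mean of $k$ neighbors has prediction error $(1+1/k)\operatorname{Var}(e_1)$, so multiplying $k$ by a constant gains an amount of order $1/k$. We prove an analogue for medians. Put

$$M_k=\operatorname{med}(e_1,\dots,e_k),\qquad R_k(q)=P\{|e_{k+1}-M_k|\le q\}. \tag{2.1}$$

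Lemma A.2 shows that $R_l-R_k\ge c/l$ near the median of $R_l$, once $l$ is large and $l/k$ exceeds an absolute constant. On the other hand, for a suitable $N\to\infty$,

$$R_{h-1}(\operatorname{cv}(h))=\tfrac12+o(1/N)\quad\text{uniformly in }2\le h\le N,\quad\text{a.s.} \tag{2.2}$$

Hence $N$ beats every $h$ below a fixed fraction of $N$.

The single estimate (2.2) serves for both competitors, and no rate for $\operatorname{cv}(h)-m$ is needed. The construction of $\bar h_n$ therefore disappears, together with its three ingredients. The central limit theorem is not needed either. Lemma A.2, estimate (2.2) and the final bound on the noise all follow from the counting inequality in Lemma A.1.

Several ideas are borrowed. From ZY we keep the plan of bounding $h_n^*$ from below, and the splitting of the design into classes with disjoint windows, a device that goes back at least to Hoeffding (1963). We also follow their Lemma A.4 in using the slope of the density to quantify the inequality of Anderson (1955). Comparing symmetric variables through their tails is the peakedness comparison of Birnbaum (1948). The upper bound in Lemma A.1 is that of Chernoff (1952), and the lower bound is a standard change of measure. Sharper binomial bounds appear in Slud (1977) and Telgarsky (2009).

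## 3. Main Results

We work under the four conditions of ZY. Recall that $m$ is the median of $|e_1|$.

(I) The errors are i.i.d. with distribution function $F$. Their density $f$ is continuous, positive, even, and nonincreasing on $[0,\infty)$. For some $c_1>0$ and $0<\delta<m$, we have $f(x)-f(y)\ge c_1(y-x)$ whenever $m-\delta<x<y<m+\delta$.

(II) For some $L>0$ and $\alpha\in(0,1]$, $|g(x)-g(y)|\le L|x-y|^\alpha$ on $[0,1]$.

(III) For some $c_2>0$, $|x_i-x_{i(h)}|\le c_2h\ln n/n$ whenever $1\le i,h\le n$ and $n\ge2$.

(IV) $H_n=\{2,\dots,\mu_n\}$, where $\mu_n\to\infty$ and $\mu_n\ln n/n\to0$.

With $[\,\cdot\,]$ denoting the integer part, set

$$\kappa=10^{-6},\qquad \gamma=\min\Big\{\frac13,\frac{\alpha}{1+\alpha}\Big\},\qquad N=N_n=\big[\min\{\mu_n,(n/\ln^2n)^\gamma\}\big].$$

**Theorem 3.1.** *If* (I)–(IV) *hold, then almost surely $h_n^*>\kappa N_n$ for all large $n$.*

**Theorem 3.2.** *Let* (I)–(IV) *hold, and write $\operatorname{ME}(h)=\max_{1\le i\le n}|\tilde g_{n,h}(x_i)-g(x_i)|$. Then $\operatorname{ME}(h_n^*)\to0$ almost surely if and only if $\mu_n/\ln n\to\infty$.*

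**Remark 1.** Theorem 2.2 of ZY asserts consistency under (I)–(IV) alone. Read literally, this is false: (IV) allows $\mu_n=[\ln n]$, for which Theorem 3.2 shows that consistency fails. Their proof tacitly requires $H_n$ to contain the value $\bar h_n$ of their (A.15), which has order $n^{2\alpha/(2\alpha+1)}$ up to a logarithmic factor. Theorem 3.2 gives their conclusion in every case in which it is true. This includes $\mu_n=[n^\lambda]$ for every $0<\lambda<1$.

**Remark 2.** Theorem 2.1 of ZY asserts that, almost surely, $h_n^*$ is eventually at least a fixed positive multiple of $(n/\ln^2n)^{\alpha/(2\alpha+1)}$. This is possible only if $\mu_n$ is at least of that order. In that case it follows from Theorem 3.1, because $\gamma\ge\alpha/(2\alpha+1)$, with strict inequality for $\alpha<1$.

## Appendix. Proof of Theorem 3.1 and Theorem 3.2

Only the following properties of the sample median are used. At least half of the values are $\ge$ the median, and at least half are $\le$ it. The median commutes with translations, and it moves by at most $\beta$ if each value moves by at most $\beta$. Thus for even sample sizes one may use the lower, the upper or the midpoint convention.

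**Lemma A.1.** *Let $M$ be the median of an i.i.d. sample of size $k$ from a continuous distribution function $\Psi$, and put $V=2\Psi(M)-1$. For $0\le u<1$,*

$$\tfrac18(1-u^2)^k\le P\{|V|>u\}\le2(1-u^2)^{k/2}. \tag{A.1}$$

*If instead $M$ is the pooled median of $r$ i.i.d. samples from $\Psi$, each of size at least $k$, with any dependence between the samples, then*

$$P\{|V|>u\}\le2r\exp(-ku^2/2). \tag{A.2}$$

**Proof.** We treat the event $V>u$; the event $V<-u$ is handled in the same way. Call a value $Z$ high if $2\Psi(Z)-1>u$. This has probability $p=(1-u)/2$, and $4p(1-p)=1-u^2$. For $V>u$, it is necessary that at least half of the values be high, and sufficient that more than half be high.

Let $\pi(\sigma)$ be the probability of a pattern $\sigma\in\{0,1\}^k$, where 1 marks a high value. A pattern with at least $k/2$ ones has $\pi(\sigma)\le(p(1-p))^{k/2}$. Summing over at most $2^k$ patterns gives the upper bound in (A.1). If at least half of a pooled sample is high, then so is at least half of one of its $r$ parts. This gives (A.2).

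Let $S$ be the set of patterns with more than $k/2$ ones. Changing the first digit breaks a tie between zeros and ones, so at most half of all patterns are tied. By symmetry, $|S|\ge2^k/4$. The Cauchy–Schwarz inequality gives

$$\frac{4^k}{16}\le|S|^2\le\sum_{\sigma\in S}\pi(\sigma)\sum_{\sigma\in\{0,1\}^k}\frac1{\pi(\sigma)}=P(S)\Big(\frac1p+\frac1{1-p}\Big)^k=\frac{P(S)}{(p(1-p))^k}.$$

Hence $P\{V>u\}\ge P(S)\ge(1-u^2)^k/16$. ∎

For $t\ge0$, write

$$v(t)=2F(t)-1=P\{|e_1|\le t\},\qquad \rho(t)=1-v(t)^2,\qquad T_k(t)=P\{|M_k|>t\}.$$

By (I), $v$ is strictly increasing and concave, $v(0)=0$, and $v(t)\le2f(0)t$. Taking $\Psi=F$ and $u=v(t)$ in (A.1) gives

$$\tfrac18\rho^k\le T_k\le2\rho^{k/2}. \tag{A.3}$$

Conditioning on $M_k$ in (2.1) gives, for $q\ge0$,

$$R_k(q)=E\,G_q(M_k),\qquad G_q(t)=F(t+q)-F(t-q). \tag{A.4}$$

In particular, every $R_k$ is Lipschitz with constant $2f(0)$.

**Lemma A.2.** *Assume* (I) *and put $c=8c_1/f(0)^2$. For all large $l$, if $|R_l(q)-\frac12|\le1/l$ and $1\le k\le\kappa l$, then*

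$$R_l(q)-R_k(q)\ge c/l.$$

**Proof.** By (A.3), $M_l\to0$ in probability, so $R_l(m\pm\delta/2)\to v(m\pm\delta/2)$. These two limits lie strictly on opposite sides of $\frac12$. For large $l$ the hypothesis therefore forces $|q-m|<\delta/2$, and in particular $q>\delta/2$.

Put $w(t)=-G_q'(t)=f(q-t)-f(q+t)$. By (I), $w\ge0$ on $[0,\infty)$, while on $[0,\delta/2]$ the function $w$ is nondecreasing and $w(t)\ge2c_1t$. Since $G_q$ is even, $G_q(M_k)=G_q(0)-\int_0^{|M_k|}w(t)\,dt$. Thus (A.4) gives

$$R_l(q)-R_k(q)=\int_0^\infty w(t)\,(T_k(t)-T_l(t))\,dt. \tag{A.5}$$

Define $s$ by $v(s)=4/\sqrt l$, and take $l$ so large that $65s\le\delta/2$. On $[s,\infty)$ we have $2\rho^{l/4}\le2\exp(-4)<1/16$. As $k\le l/4$, (A.3) yields

$$T_k-T_l\ge\rho^k\big(\tfrac18-2\rho^{l/4}\big)\ge\rho^k/16\qquad\text{on }[s,\infty).$$

On $[s,65s]$, concavity gives $v\le65v(s)=260/\sqrt l$, so $\rho^k\ge1-260^2\kappa\ge\frac12$.

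Thus $T_k-T_l$ is at least $-1$ on $[0,s]$, at least $1/32$ on $[s,65s]$, and nonnegative afterwards. Since $s\ge v(s)/(2f(0))$, the integral in (A.5) is at least

$$-s\,w(s)+\frac{64s\,w(s)}{32}=s\,w(s)\ge2c_1s^2\ge\frac cl.\qquad∎$$

We now return to the model, with $n$ so large that $\mu_n\le n/2$. Let $\operatorname{cv}_0(h)$ and $\operatorname{ME}_0(h)$ be the values of $\operatorname{cv}(h)$ and $\operatorname{ME}(h)$ obtained from the same errors when $g$ is replaced by $0$. By (II) and (III),

$$|g(x_j)-g(x_i)|\le\beta_h:=L(c_2h\ln n/n)^\alpha\qquad\text{for }j\in W_{i,h}.$$

The properties of the median listed above then give

$$|\operatorname{cv}(h)-\operatorname{cv}_0(h)|\le\beta_h,\qquad|\operatorname{ME}(h)-\operatorname{ME}_0(h)|\le\beta_h. \tag{A.6}$$

For $h\in H_n$, divide the indices into $2h$ *classes* according to their position in the sorted design, taken modulo $2h$. Each class has at least $[n/(2h)]\ge n/(4h)$ members. The window $W_{i,h}$ extends at most $h-1$ positions to either side of $i$, so the windows belonging to one class are disjoint.

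**Proof of Theorem 3.1.** The definition of $N$ gives $N\to\infty$, $N\in H_n$ for large $n$, and

$$N^3\le n/\ln^2n,\qquad N\beta_N\le Lc_2^\alpha(\ln n)^{-\alpha}\to0. \tag{A.7}$$

Within each class, the absolute residuals entering $\operatorname{cv}_0(h)$ are i.i.d. with distribution function $R_{h-1}$. For $0<\epsilon<1$ and $2\le h\le N$, (A.2) and (A.7) give

$$P\Big\{|2R_{h-1}(\operatorname{cv}_0(h))-1|>\frac\epsilon N\Big\}\le4h\exp\Big(-\frac{\epsilon^2n}{8hN^2}\Big)\le4n\exp\Big(-\frac{\epsilon^2\ln^2n}8\Big).$$

The sum of these bounds over $h\le N$ and over $n$ is finite. By the Borel–Cantelli lemma, (A.6), (A.7) and the Lipschitz property of $R_{h-1}$,

$$d_n:=\max_{2\le h\le N}\big|R_{h-1}(\operatorname{cv}(h))-\tfrac12\big|=o(1/N)\qquad\text{a.s.}$$

This is (2.2). Almost surely, for all large $n$, we may therefore apply Lemma A.2 with $l=N-1$, $q=\operatorname{cv}(N)$ and $k=h-1$, simultaneously for all $2\le h\le\kappa N$. It gives

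$$R_{h-1}(\operatorname{cv}(N))\le\frac12+d_n-\frac c{N-1}<\frac12-d_n\le R_{h-1}(\operatorname{cv}(h)).$$

Hence $\operatorname{cv}(N)<\operatorname{cv}(h)$, and no such $h$ is a minimizer. ∎

**Proof of Theorem 3.2.** By (IV), $\beta_{\mu_n}\to0$. In view of (A.6), we may replace $\operatorname{ME}(h_n^*)$ by $\operatorname{ME}_0(h_n^*)$. Note that $\operatorname{ME}_0(h)$ is the maximum of $n$ variables, each distributed as $|M_h|$.

Suppose that $\mu_n/\ln n\to\infty$, so that $N/\ln n\to\infty$. For every $\epsilon>0$, (A.3) gives

$$P\Big\{\max_{\kappa N<h\le\mu_n}\operatorname{ME}_0(h)>\epsilon\Big\}\le2n^2\exp\big(-\kappa Nv(\epsilon)^2/2\big),$$

which is summable in $n$. The Borel–Cantelli lemma and Theorem 3.1 yield $\operatorname{ME}_0(h_n^*)\to0$ a.s.

Conversely, suppose that $\mu_n\le C\ln n$ along a subsequence. Choose $\epsilon>0$ with $\rho(\epsilon)^C\ge\exp(-1/2)$. Along the subsequence, (A.3) gives $T_h(\epsilon)\ge1/(8\sqrt n)$ for every $h\in H_n$. Using, for each $h$, only the disjoint windows of one class, we obtain

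$$P\Big\{\min_{h\in H_n}\operatorname{ME}_0(h)\le\epsilon\Big\}\le\mu_n\exp\Big(-\frac{\sqrt n}{32\mu_n}\Big)\to0.$$

Thus $\operatorname{ME}_0(h_n^*)$ does not tend to zero even in probability. ∎
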